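\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tb}{\tilde{\beta}}
\newcommand{\ud}{u^{\dag}}
\newcommand{\Ez}{\mathbb{E}_{0}}

\begin{document}

\title[A short proof of empirical Bayes posterior contraction]
{A short proof of empirical Bayes posterior contraction for non-diagonal inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jia, Peng and Gao proposed an empirical Bayes choice of the regularity of a Gaussian prior for linear inverse problems whose operators have no common eigenbasis. We give a short proof of their contraction theorem. One scalar inequality controls the maximizer of the likelihood, and one energy estimate controls the posterior for all relevant regularities at once. No tests, sieves, small ball probabilities or chaining are needed. The argument also removes the arbitrarily small loss in the exponent of the rate. The class of truths in the original statement is the intersection of a self-similar class with a Sobolev ball, and this intersection is empty. We prove contraction on the whole self-similar class, and also on the whole Sobolev ball when the regularity is sought in a bounded interval.
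\end{abstract}

\maketitle

\section{Introduction}

A Gaussian prior regularizes an inverse problem at the optimal rate when its smoothness is matched to that of the unknown. That smoothness is rarely known, so one would like to read it off the data.

Let $H$ be a real separable Hilbert space, and consider observations $y=\cA^{-1}u+n^{-1/2}\xi$ with $\xi\sim\mathcal{N}(0,\Sigma)$. Put $\cT=\Sigma^{-1/2}\cA^{-1}$. After whitening, the data generated by a truth $\ud\in H$ are
\begin{align}\label{model}
d=\cT\ud+\frac{1}{\sqrt n}\eta,
\end{align}
where $\eta$ is Gaussian white noise. Let $\mu^d_\alpha$ be the posterior for the prior $\mathcal{N}(0,\cC^\alpha)$. The empirical Bayes posterior $\mu^d_{\hat\alpha_n}$ is obtained by substituting an estimator for $\alpha$. It \emph{contracts at rate $\epsilon_n$} over a class of truths if
\begin{align}\label{contract}
\sup_{\ud}\Ez\,\mu^d_{\hat\alpha_n}\big\{u:\|u-\ud\|\ge M_n\epsilon_n\big\}\to0
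\quad\text{for every }M_n\to\infty,
\end{align}
where the supremum runs over that class.

For simultaneously diagonalizable operators, rates for fixed priors were found by Knapik, van der Vaart and van Zanten \cite{KVZ}. Belitser and Enikeeva \cite{BE} studied marginal likelihood estimation of smoothness. Knapik et al.\ \cite{KSVZ} proved that it yields adaptive contraction, and Szab\'o et al.\ \cite{SVZ} refined the analysis for self-similar and polished tail truths. Rousseau and Szab\'o \cite{RS} developed a general theory of such estimators. Giordano and Szab\'o \cite{GS} recently carried that theory over to nonlinear inverse problems with truncated priors.

In the non-diagonal case, Agapiou, Larsson and Stuart \cite{ALS} treated deterministic Gaussian priors through the posterior precision, and Math\'e \cite{Mathe} treated them through operator inequalities. Gugushvili, van der Vaart and Yan \cite{GVY} obtained adaptation for mixture priors by testing arguments. Jia, Peng and Gao \cite{JPG} estimate $\alpha$ by applying the estimator of \cite{KSVZ} to an artificial diagonal problem. In the notation recalled below, their main result \cite[Theorem 3.10]{JPG} asserts \eqref{contract} over $\cT\ud\in S^{\tb}(R)\cap\Theta^{\tb}_{ss}(R,\delta)$ at the rate
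\begin{align}\label{oldrate}
(\log n)^{C_2+C_3+1}\,n^{-\frac{p\gamma}{h+2p(\gamma+\Delta-1)+\epsilon}}.
\end{align}
Here $\gamma\ge1$, the number $\epsilon>0$ is arbitrary, and $C_2,C_3$ are certain constants.

Their proof locates the estimator using results of \cite{KSVZ,SVZ} and bounds the risk in the diagonal problem. It then passes to a second auxiliary problem by resolvent estimates. Finally it returns to \eqref{model} by the method of Knapik and Salomond \cite{KS}, which requires sieves and small ball bounds. We know of no other proof.

We replace this chain by two lemmas, both proved in full. The first compares the likelihood at its maximizer with its value at the true regularity, term by term. This bounds the effective dimension and the approximation error together. The second bounds the posterior risk in \eqref{model} by the same two quantities. Its point is that a single diagonal quadratic form lies below all the relevant posterior precisions, so the dependence of $\hat\alpha_n$ on the noise causes no difficulty. Beyond elementary functional analysis, we quote only the Gaussian posterior formula, the law of the iterated logarithm, and interpolation between weighted $\ell^2$ spaces.

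These devices have precedents. Comparison with the likelihood at an oracle value is the strategy of \cite{RS}. The use of monotone weights to control noise uniformly comes from the theory of ordered smoothers \cite{Kneip,Golubev}. Energy estimates in Hilbert scales go back to Natterer \cite{Natterer} and appear in the Bayesian setting in \cite{ALS}. The posterior spread is bounded by operator comparison in \cite{Mathe}. Our contribution is the short argument that results from combining them.

Section \ref{secSetting} fixes the setting, and Section \ref{secMain} states the two lemmas and the theorem. Section \ref{secEx} contains examples and Section \ref{secCon} a summary. The proofs are in Section \ref{secProofs}.

\section{Basic settings and assumptions}\label{secSetting}

\textbf{Notations:}
\begin{itemize}
\item $\mathbb{P}_0$ and $\Ez$ refer to the law of the data in \eqref{model}, and $\mathcal{R}$ denotes the range of an operator.
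\item $x\lesssim y$ means that $x\le cy$, where $c$ depends only on the operators and on fixed parameters such as $\gamma$ and $R$. It never depends on $n$, the truth, the noise or the running regularity index. We write $x\asymp y$ if $x\lesssim y\lesssim x$.
\end{itemize}

\subsection{Preliminaries}
Let $\cC$ be positive definite and trace class, with eigenvalues $\lambda_i^2$ and orthonormal eigenbasis $\{\phi_i\}_{i\ge1}$. We identify $u$ with the sequence $u_i=(u,\phi_i)$. The Hilbert scale $(\cH^t)_{t\in\mathbb{R}}$ has norms
\[
\|u\|^2_{\cH^t}=\sum_i\lambda_i^{-2t}u_i^2 .
\]
We use the following case of the Stein--Weiss theorem \cite[Section 5.4]{BL}. If a linear map is bounded from $\cH^{t+s}$ to $\cH^t$ for $t=t_0$ and $t=t_1$, then it is so for all $t\in[t_0,t_1]$, with a bound independent of $t$.

Fix $N_0\ge1$ and $\rho\ge2$. As in \cite{SVZ,JPG}, the Sobolev ball, the hyperrectangle and the self-similar class are
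\begin{gather*}
S^\beta(R)=\Big\{m:\sum_i i^{2\beta}m_i^2\le R\Big\},\qquad
\Theta^\beta(R)=\Big\{m:\sup_i i^{1+2\beta}m_i^2\le R\Big\},\\
\Theta^\beta_{ss}(R,\delta)=\Big\{m\in\Theta^\beta(R):\sum_{k\le i\le\rho k}m_i^2\ge\delta Rk^{-2\beta}\text{ for all integers }k\ge N_0\Big\}.
\end{gather*}

\subsection{Assumptions}
All of the following are implied by the hypotheses of \cite{JPG}.

\medskip
\textbf{Assumption 1}: For some $p,h>0$ we have $\lambda_i\asymp i^{-p/h}$. Thus $\cC^\alpha$ is trace class for $\alpha>\alpha_0:=h/(2p)$.

\medskip
\textbf{Assumptions 2}: There is $\Delta\ge1$ such that
\begin{enumerate}
\item[(a)] for each fixed $r\ge0$, $\ \|\cT u\|_{\cH^r}\asymp\|u\|_{\cH^{r-(\Delta-1)}}$ on $\cH^{r-(\Delta-1)}$;
\item[(b)] for each $\alpha>\alpha_0$, $\ (\cT\cC^\alpha\cT^*)^{-1/2}\cC^{(\alpha+\Delta-1)/2}$ is a bounded operator on $H$.
\end{enumerate}
These are items (1), (2) and the case $x=-1/2$ of item (6) in Assumptions 2 of \cite{JPG}. The constants in (a) may depend on $r$.

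\medskip
\textbf{Assumption 3}: For some $\gamma,R>0$, the element $m:=\cT\ud$ belongs to $S^{\tb}(R)\cup\Theta^{\tb}(R)$, where
\[
\tb=a+g,\qquad a=\frac ph(\Delta-1),\qquad g=\frac ph\gamma .
\]

\section{Posterior contraction}\label{secMain}

Assumptions 1--3 are in force from now on. We parametrize regularity by a number $q$, which is $1+2\tilde\alpha$ in the notation of \cite{JPG}. Set
\[
\alpha(q)=\frac{h}{2p}\,q+1-\Delta,\qquad N_q=n^{1/q},\qquad J(q)=\sum_i\min(n,i^q)\,m_i^2 .
\]
The number $N_q$ is an effective dimension, and $J(q)/n$ is a penalized approximation error. The function $J$ is nondecreasing. The values that match the truth are
\[
q_0=1+2\tb,\qquad N=N_{q_0}.
\]

\subsection{The likelihood of the artificial diagonal problem}
If the $m_i$ were independent $\mathcal{N}(0,i^{-q})$ variables, the coordinates $d_i=m_i+n^{-1/2}\eta_i$ would have the log-likelihood
\begin{align}\label{lik}
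\ell_n(q)=-\frac12\sum_i\Big(\log\Big(1+\frac n{i^q}\Big)-\frac{n^2}{n+i^q}\,d_i^2\Big),\qquad q\ge1 .
\end{align}
Let $\hat q_n$ be any measurable maximizer of $\ell_n$ over $[1,1+2A_n]$. For a fixed $C_1\ge0$, put
\begin{align}\label{est}
\hat\alpha_n=\alpha\Big(\hat q_n-\frac{2C_1\log\log n}{\log n}\Big).
\end{align}
With $A_n=\log n$ and $C_1$ sufficiently large, this is the estimator of \cite[(3.12), (3.17)]{JPG}. On the event $\hat\alpha_n\le\alpha_0$, let $\mu^d_{\hat\alpha_n}$ be any fixed probability measure.

The noise in \eqref{lik} is controlled by the single variable
\[
Z=\sup_{j\ge1}\,j^{-3/4}\Big|\sum_{i\le j}(\eta_i^2-1)\Big| .
\]
By the law of the iterated logarithm, the partial sums are almost surely $O(\sqrt{j\log\log j})$, so $Z$ is almost surely finite. Its law involves neither $n$ nor $\ud$. Hence the event $\Omega_n=\{Z\le N^{1/4}\}$ has probability tending to one, uniformly in the truth.

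\begin{lemma}\label{lemLik}
There is $K\ge1$, depending only on $a$, $g$ and $R$, such that on $\Omega_n$ every $q\ge1$ with $\ell_n(q)\ge\ell_n(q_0)$ satisfies
\[
N_q+J(q)\le KN .
\]
\end{lemma}

\subsection{Contraction for the original problem}
The next bound holds for a whole interval of indices at once, so a data-dependent index may be substituted into it.

\begin{lemma}\label{lemPost}
Fix $\bar q\ge q_0$. Let $1+2a+g\le q_1\le q_0$ and $L=N_{q_1}$. There is a random variable $W\ge0$ with $\Ez W\lesssim L$ such that, almost surely,
\[
\int\|u-\ud\|^2\,\mu^d_{\alpha(q)}(\mathrm{d}u)\lesssim\frac{L^{2a}}{n}\big(L+W+J(q)\big)
\quad\text{for all }q\in[q_1,\bar q].
\]
The implied constants do not depend on $q_1$.
\end{lemma}

Together, the two lemmas give the main result.

\begin{theorem}\label{main}
Let $\gamma,R,\delta>0$ and $C_1\ge0$, and set
\[
\epsilon_n=(\log n)^{\nu}\,n^{-\frac{p\gamma}{h+2p(\gamma+\Delta-1)}},\qquad
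\nu=\frac{(1+2a)\,C_1}{q_0^2}\le C_1 .
\]
\begin{enumerate}
\item[(i)] If $A_n=\log n$, then \eqref{contract} holds over all $\ud\in H$ with $\cT\ud\in\Theta^{\tb}_{ss}(R,\delta)$.
\item[(ii)] If $A_n=A$ is a constant with $A\ge\tb$, then \eqref{contract} holds over all $\ud\in H$ with $\cT\ud\in S^{\tb}(R)\cup\Theta^{\tb}(R)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) contains \cite[Theorem 3.10]{JPG}. The estimator is the same, the class of truths is larger, and $\epsilon_n$ is of smaller order than \eqref{oldrate}. In \cite{JPG} the constant $C_1$ is chosen from an upper bound on $\gamma$. Here one may take $C_1=0$. The logarithm then disappears, and $\epsilon_n$ is the minimax rate of the diagonal model \cite[Proposition 3.7]{SVZ}.
\end{remark}

\begin{remark}
Enlarging the class is necessary for the theorem to have content. A sequence in $\Theta^{\tb}_{ss}(R,\delta)$ satisfies $\sum_{i\ge k}i^{2\tb}m_i^2\ge\delta R$ for every $k\ge N_0$. The series therefore diverges, and
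\[
S^{\tb}(R)\cap\Theta^{\tb}_{ss}(R,\delta)=\emptyset .
\]
Our proof makes no use of this fact. The class in (i) contains $m_i=\sqrt R\,i^{-q_0/2}$ whenever $\delta\le2^{-q_0}$, and the class in (ii) contains a ball of truths in $\cH^\gamma$. Theorem \ref{counter} below shows that for $A_n=\log n$ one cannot keep the Sobolev condition alone.
\end{remark}

\section{Examples}\label{secEx}

\subsection{Example 1--elliptic operators on the torus}
We adapt the two examples of \cite{JPG}. Take $H=L^2(\mathbb{T}^h)$ with $h\le3$, $\cA_0=I-\nabla^2$ and $\cC=\cA_0^{-2}$. Then $p=2$, and $\cH^t$ is the Sobolev space of order $2t$. Let $V,V'$ be smooth nonnegative functions and let $\cA=\cA_0+V$. By elliptic regularity, $\cA_0+V$ and $\cA_0+V'$ are isomorphisms from $\cH^{t+1}$ onto $\cH^t$ for all real $t$.

Thus $\cT$ is an isomorphism from $\cH^t$ onto $\cH^{t+\Delta-1}$, with $\Delta=2$ if $\Sigma=I$ and with $\Delta=1$ if $\Sigma=(\cA_0+V')^{-2}$. This gives (a). Condition (b) follows from the closed graph theorem, since
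\[
\mathcal{R}\big((\cT\cC^\alpha\cT^*)^{1/2}\big)=\mathcal{R}(\cT\cC^{\alpha/2})=\cH^{\alpha+\Delta-1}.
\]
With $C_1=0$, Theorem \ref{main} gives the rates $n^{-2\gamma/(h+4\gamma+4)}$ and $n^{-2\gamma/(h+4\gamma)}$, respectively.

\subsection{Example 2--a truth that is not self-similar}
The likelihood \eqref{lik} ignores the constants in Assumption 1, while the prior raises them to the power $2\hat\alpha_n$. Some upper bound on $\hat\alpha_n$ is therefore needed, even for diagonal operators.

\begin{theorem}\label{counter}
Let $\cT=I$, $\Delta=1$, $p=h$, $\lambda_i^2=c\,i^{-2}$ and $A_n=\log n$. Let $\ud=\sqrt R\,\phi_1$, which lies in $S^\beta(R)\cap\Theta^\beta(R)$ for every $\beta$. If $c>0$ is small enough, then
\[
\liminf_{n\to\infty}\Ez\,\mu^d_{\hat\alpha_n}\big\{u:\|u-\ud\|\ge\sqrt R/2\big\}\ge\tfrac12 .
\]
\end{theorem}

\section{Conclusions}\label{secCon}

The diagonal likelihood selects a suitable prior for the non-diagonal problem because both are governed by $N_q+J(q)$. Maximizing the likelihood keeps this quantity of order $N$, and coercivity of the posterior precision turns that bound into a contraction rate. Self-similarity is used only to keep the estimator bounded.

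\section{Appendix}\label{secProofs}

We first record two elementary bounds. Splitting the sum at $N_q$ and comparing the tail with an integral gives
\begin{align}\label{sum}
\sum_i i^r\min(1,ni^{-q})\le(2+1/g)\,N_q^{1+r}\qquad(r\ge0,\ \ q\ge1+r+g).
\end{align}
Assumption 3 gives
\begin{align}\label{truth}
J(q_0)\lesssim N,\qquad n\sum_{i>N}i^{2a}m_i^2\lesssim N^{1+2a}.
\end{align}
Indeed, on $\Theta^{\tb}(R)$ we have $m_i^2\le Ri^{-q_0}$, and \eqref{sum} applies with $r=0$ and $r=2a$. On $S^{\tb}(R)$ we use $\min(n,i^{q_0})\le Ni^{2\tb}$ for all $i$, and $ni^{2a}\le N^{1+2a}i^{2\tb}$ for $i>N$.

\vskip 0.3cm
\textbf{Proof of Lemma \ref{lemLik}}
\begin{proof}
Put $\theta_i=\sqrt n\,m_i$, $w_i=n/(n+i^q)$ and $w_i^0=n/(n+i^{q_0})$. The hypothesis $\ell_n(q)\ge\ell_n(q_0)$ is the first inequality in
\begin{align}\label{basic}
\sum_i\Big[-\log(1-w_i)-(w_i-w_i^0)(\theta_i+\eta_i)^2\Big]\le\sum_i\log\big(1+(N/i)^{q_0}\big)\lesssim N .
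\end{align}
The second holds because the middle sum is at most $N\int_0^\infty\log(1+x^{-q_0})\,\mathrm{d}x$.

We bound each bracket from below, omitting the index $i$. Since $w-w^0=w(1-w^0)-w^0(1-w)$ and $w,w^0\in[0,1]$, Young's inequality gives
\[
2(w-w^0)\theta\eta\le\tfrac14w^2\eta^2+4(1-w^0)\theta^2+2w^0\eta^2+\tfrac12(1-w)\theta^2 .
\]
Add $(w-w^0)(\theta^2+\eta^2)$ to both sides and put $t=w+\frac14w^2+w^0$. This yields
\[
(w-w^0)(\theta+\eta)^2\le t\eta^2+5(1-w^0)\theta^2-\tfrac12(1-w)\theta^2 .
\]
We also have
\[
-\log(1-w)\ge w+\tfrac12w^2=t+\tfrac14w^2-w^0 .
\]
Insert the last two inequalities into \eqref{basic}. By \eqref{sum} and \eqref{truth}, $\sum_iw_i^0\lesssim N$ and $\sum_i(1-w_i^0)\theta_i^2\le J(q_0)\lesssim N$. Hence
\begin{align}\label{key}
\sum_iw_i^2+\sum_i(1-w_i)\theta_i^2\lesssim N+\Big|\sum_it_i(\eta_i^2-1)\Big| .
\end{align}
The left side is at least $N_q/8+J(q)/2$, because $w_i\ge\frac12$ for $i\le N_q$ and $n(1-w_i)\ge\frac12\min(n,i^q)$ for all $i$.

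The sequence $t_i$ is decreasing. Since $q,q_0\ge1$, it satisfies $t_i\le3\min(1,\Lambda/i)$ with $\Lambda=N+N_q$. Summation by parts, together with $j^{3/4}\le\sum_{i\le j}i^{-1/4}$, gives
\begin{align}\label{abel}
\Big|\sum_it_i(\eta_i^2-1)\Big|\le Z\sum_j(t_j-t_{j+1})j^{3/4}\le Z\sum_it_i\,i^{-1/4}\le16Z\Lambda^{3/4}.
\end{align}
There is no boundary term, as $t_jj^{3/4}\to0$. On $\Omega_n$, \eqref{key} thus becomes
\[
N_q+J(q)\lesssim N+N^{1/4}N_q^{3/4}.
\]
By Young's inequality, the last term is at most an arbitrarily small multiple of $N_q$ plus a multiple of $N$. The lemma follows.
\end{proof}

The same summation by parts shows that $\sum_iw_i(\eta_i^2-1)$ converges uniformly in $q\ge1$, almost surely. The remaining part of the series \eqref{lik} converges absolutely and uniformly, since $w_i\le n/(n+i)$. So $\ell_n$ is almost surely continuous on $[1,\infty)$, and the maximizer $\hat q_n$ exists.

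\vskip 0.3cm
\textbf{Proof of Lemma \ref{lemPost}}
\begin{proof}
Let $q\in[q_1,\bar q]$ and $\alpha=\alpha(q)$, so that $\alpha>\alpha_0$. Put $G=\cT\cC^{\alpha/2}$. The posterior $\mu^d_\alpha$ is Gaussian with mean and covariance
\[
\hat u=n\,\cC^{\alpha/2}(I+nG^*G)^{-1}G^*d,\qquad\Gamma=\cC^{\alpha/2}(I+nG^*G)^{-1}\cC^{\alpha/2};
\]
see, for example, \cite[(1.3), (1.4)]{Mathe}. Here $G^*\eta=\sum_i\lambda_i^\alpha z_i\phi_i$, where $z_i=(\eta,\cT\phi_i)$. By (a),
\[
\Ez z_i^2=\|\cT\phi_i\|^2\lesssim i^{-2a}.
\]
So the series converges in $H$ almost surely for $\alpha=\alpha(q_1)$, and on that event it converges for all larger $\alpha$.

Define $B(u,f)=n(\cT u,\cT f)+(u,f)_{\cH^\alpha}$ on $\cH^\alpha$. The formulas above say that $\hat u$ and $\Gamma\phi_i$ lie in $\cH^\alpha$ and that, for all $f\in\cH^\alpha$,
\begin{align}\label{weak}
B(\hat u,f)=n(m,\cT f)+\sqrt n\sum_iz_if_i,\qquad B(\Gamma\phi_i,f)=f_i .
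\end{align}

\textbf{Step 1} (a diagonal lower bound). Since $\alpha$ stays bounded, Assumption 1 and (a) with $r=0$ give
\begin{align}\label{coercive}
B(f,f)\gtrsim\sum_ii^{-2a}(n+i^q)f_i^2\ge\sum_i\frac{f_i^2}{\sigma_i},\qquad\sigma_i:=\frac{i^{2a}}{n+i^{q_1}} .
\end{align}
Put $W=n\sum_i\sigma_iz_i^2$, which does not depend on $q$. Then
\begin{align}\label{sigma}
\sup_i\sigma_i\le\frac{L^{2a}}n,\qquad\sum_i\sigma_i\lesssim\frac{L^{1+2a}}n,\qquad\Ez W\lesssim L .
\end{align}
For the first bound, consider $i\le L$ and $i>L$ separately. The other two follow from \eqref{sum}.

Taking $f=\Gamma\phi_i$ in \eqref{weak} and \eqref{coercive} gives $(\Gamma\phi_i,\phi_i)\gtrsim(\Gamma\phi_i,\phi_i)^2/\sigma_i$. Therefore
\begin{align}\label{trace}
\operatorname{Tr}\Gamma\lesssim\sum_i\sigma_i\lesssim L^{1+2a}/n .
\end{align}

\textbf{Step 2} (a smooth approximation of the truth). By (b) and polar decomposition, every $\phi_i$ belongs to $\mathcal{R}((\cT\cC^t\cT^*)^{1/2})=\cT(\cH^t)$ for every $t>\alpha_0$, and hence to $\cT(\cH^t)$ for every $t\ge0$. Together with (a), this makes $\cT$ an isomorphism from $\cH^t$ onto $\cH^{t+\Delta-1}$ for each $t\ge0$. By interpolation, the norm of its inverse is bounded uniformly in $t\in[0,\alpha(\bar q)]$. So the element $v=\cT^{-1}\sum_{i\le N_q}m_i\phi_i$ satisfies
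\begin{align}\label{approx1}
n\|m-\cT v\|^2+\|v\|^2_{\cH^\alpha}\lesssim n\sum_{i>N_q}m_i^2+\sum_{i\le N_q}i^qm_i^2=J(q).
\end{align}
Next apply (a) with $r=\Delta-1$, split the resulting sum at $N$, and use \eqref{truth}:
\begin{align}\label{approx2}
\|v-\ud\|^2\lesssim\sum_{i>N_q}i^{2a}m_i^2\lesssim\frac{N^{2a}}n\big(J(q)+N\big).
\end{align}

\textbf{Step 3} (the energy estimate). Let $e=\hat u-v$. By \eqref{weak}, the Cauchy--Schwarz inequality, \eqref{approx1} and \eqref{coercive},
\[
B(e,e)=n(m-\cT v,\cT e)-(v,e)_{\cH^\alpha}+\sqrt n\sum_iz_ie_i\lesssim\big(J(q)+W\big)^{1/2}B(e,e)^{1/2}.
\]
With \eqref{coercive} and \eqref{sigma}, this gives
\begin{align}\label{energy}
\|e\|^2\lesssim\frac{L^{2a}}nB(e,e)\lesssim\frac{L^{2a}}n\big(J(q)+W\big).
\end{align}
The integral in the lemma equals $\|e+v-\ud\|^2+\operatorname{Tr}\Gamma$. Since $N\le L$, the claim follows from \eqref{trace}, \eqref{approx2} and \eqref{energy}.
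\end{proof}

\vskip 0.3cm
\textbf{Proof of Theorem \ref{main}}
\begin{proof}
Take $n$ large, with a threshold that does not depend on the truth, and work on $\Omega_n$. The search interval contains $q_0$, so Lemma \ref{lemLik} gives
\begin{align}\label{oracle}
N_{\hat q_n}+J(\hat q_n)\le KN .
\end{align}

First, $\hat q_n$ is bounded by a constant $\bar q$. In case (ii), take $\bar q=1+2A$. In case (i), apply self-similarity at $k=\lceil\max(N_0,N_{\hat q_n})\rceil$:
\[
\delta R\,nk^{-2\tb}\le n\sum_{i\ge k}m_i^2\le J(\hat q_n)\le KN=KnN^{-2\tb}.
\]
Thus $N_{\hat q_n}\gtrsim k\gtrsim N$, and we may take $\bar q=q_0+1$.

Second, \eqref{oracle} gives $1/\hat q_n\le1/q_0+\log K/\log n$, and so $\hat q_n\ge q_0-q_0^2\log K/\log n$. By \eqref{est}, $\hat\alpha_n=\alpha(q)$ for some $q\in[q_1,\hat q_n]$, where
\[
q_1=q_0-\frac{q_0^2\log K+2C_1\log\log n}{\log n}.
\]
This number is deterministic and tends to $q_0=1+2a+2g$, so Lemma \ref{lemPost} applies to it. Moreover,
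\[
\log\frac LN=\frac{(q_0-q_1)\log n}{q_0q_1}=\frac{2C_1}{q_0^2}\log\log n+O(1),
\]
whence $L^{1+2a}/n\asymp(\log n)^{2\nu}n^{-2g/q_0}=\epsilon_n^2$. Since $J(q)\le J(\hat q_n)\le KL$, Lemma \ref{lemPost} yields
\[
\int\|u-\ud\|^2\,\mu^d_{\hat\alpha_n}(\mathrm{d}u)\lesssim\epsilon_n^2\,(1+W/L)\quad\text{on }\Omega_n .
\]
By Markov's inequality and $\Ez W\lesssim L$,
\[
\Ez\,\mu^d_{\hat\alpha_n}\big\{u:\|u-\ud\|\ge M_n\epsilon_n\big\}\lesssim\mathbb{P}_0(Z>N^{1/4})+M_n^{-2}.
\]
The right side does not depend on $\ud$ and tends to zero.
\end{proof}

\vskip 0.3cm
\textbf{Proof of Theorem \ref{counter}}
\begin{proof}
The term $i=1$ in \eqref{lik} does not depend on $q$. So $\hat q_n$ minimizes
\[
F(q)=\sum_{i\ge2}\big[-\log(1-w_i)-w_i\eta_i^2\big],\qquad w_i=\frac{n}{n+i^q},
\]
and in particular does not depend on $c$. Since $2\log2>1$,
\[
F(\hat q_n)\le F(1+2\log n)\le n\sum_{i\ge2}i^{-1-2\log n}\to0 .
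\]
On the other hand, $-\log(1-w)\ge w+w^2/2$ and the argument for \eqref{abel} give
\[
F(q)\ge(N_q-2)/8-16ZN_q^{3/4}-Z .
\]
Hence there is an absolute constant $K'>1$ such that, for large $n$, the event $N_{\hat q_n}\le K'$ has probability at least $1/2$. On this event, $\hat\alpha_n\ge\log n/(3\log K')$ for large $n$. If $c\le(K')^{-6}$, the prior variance $c^{\hat\alpha_n}$ of $u_1$ is then at most $n^{-2}$. The posterior of $u_1$ therefore has variance at most $n^{-2}$ and mean at most $|d_1|/n$ in absolute value. It concentrates at $0$, whereas $\ud_1=\sqrt R$.
\end{proof}

\end{document}
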